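# Accurate Assessment via Process Data: A Proof by One Sign Change

Claude

*Autonomous unpublished manuscript*

## Abstract

A refined test score should be at least as precise as the score it replaces, at every ability level. Zhang, Wang, Qi, Liu and Ying established this guarantee for a scoring rule based on process data. Their proof differentiates a posterior mean and determines the sign of the derivative with a covariance lemma. We prove the same theorem by observing that two posterior densities cross once. The proof uses no derivative, no auxiliary lemma and no moment assumption.

**Key words:** Process data; ability estimation; sufficiency; monotone likelihood ratio; Rao-Blackwellization

## 1. Introduction

Ability is usually estimated from the final responses to test items through an item response theory (IRT) model. Computer-based items also record how each response was reached. Zhang, Wang, Qi, Liu and Ying (2021) bring these process data into the score through two regressions. Their main theorem states that the refined estimator has a mean squared error (MSE) no larger than that of the response-based estimator, at every value of the latent trait.

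The difficulty is to show that the first regression loses no information about the trait. Its fitted value is a function $G$ of an unknown sufficient statistic, and $G$ must be shown to be one-to-one. The original proof, which is the only earlier proof of the theorem known to us, differentiates $G$ under the integral sign and identifies $G'$ as a posterior covariance. A separate lemma, proved with an independent copy of the trait, then gives the sign of this covariance. In this paper we compare two values of $G$ directly. After a constant is subtracted inside the integral, their difference is the integral of a nonnegative function.

This device is classical. It is the textbook argument that a monotone likelihood ratio orders expectations (Lehmann, 1955; Karlin & Rubin, 1956; Lehmann & Romano, 2005, Lemma 3.4.2). The resulting ordering of posterior distributions is familiar in economics (Milgrom, 1981) and in IRT (Grayson, 1988; Hemker, Sijtsma, Molenaar, & Junker, 1997). Closest to the present use, Bayraktar and Wang (2026, Section 2) note, in a study of sequential updating, that the likelihood ratio order makes the posterior mean of a nonconstant monotone function strictly monotone in an exponential family. Our contribution is to show that this argument, given here in full, replaces both the calculus and the lemma of Zhang et al. The concluding step is, as in their paper, the argument of Rao (1945) and Blackwell (1947).

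Section 2 sets out the model, the procedure and the theorems. Section 3 compares the two proofs and examines the assumptions. The Appendix contains the complete proof.

## 2. Latent Trait Estimation from Process Features

### 2.1. Statistical Formulation

A test of $J$ items measures a real-valued trait $\theta$ with population distribution $\pi$. Item $j$ yields a score $Y_j\in\{0,\ldots,C_j\}$ and a vector $\mathbf X_j$ of process features that determines $Y_j$. Let $\mathbf Y=(Y_1,\ldots,Y_J)$, and let $\mathbf X_{-j}$ collect the features of all items other than $j$. We write $E_\theta$ for expectation at a fixed trait value and $E$ for expectation over the population.

The estimator $\hat\theta_{\mathbf Y}$ is a real-valued function of $\mathbf Y$, and the single-item estimator $\hat\theta_{Y_j}$ is a real-valued function of $Y_j$. Both are bounded, because there are finitely many response patterns.

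### 2.2. Procedure

**Procedure 1** (Zhang et al., 2021).

1. For each item $j$, compute
$$
T_{\mathbf X_{-j}}=E[\hat\theta_{Y_j}\mid \mathbf X_{-j}],
\qquad
\hat\theta_{\mathbf X_{-j}}=E[\hat\theta_{\mathbf Y}\mid T_{\mathbf X_{-j}},Y_j].
$$
2. Report the average $\hat\theta_{\mathbf X}=\frac1J\sum_{j=1}^J\hat\theta_{\mathbf X_{-j}}$.

### 2.3. Theoretical Analysis

Call a function of $\theta$ *nondegenerate* if it is not $\pi$-almost surely constant.

**A1.** (Monotonicity) The function $m_j(\theta)=E_\theta[\hat\theta_{Y_j}]$ is monotone and nondegenerate.

**A2.** (Local independence) At every value of $\theta$, the score $Y_j$ is independent of $\mathbf X_{-j}$.

**A3.** (Exponential family) Given $\theta$, the features $\mathbf X_{-j}$ have density
$$
f(\mathbf x\mid\theta)=\exp\{\eta_j(\theta)T_j(\mathbf x)-A_j(\theta)\}\,h_j(\mathbf x),
$$
with sufficient statistic $T_j=T_j(\mathbf X_{-j})$ and with $\eta_j$ monotone and nondegenerate.

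Zhang et al. write "monotone" in A1 and A3, and their proof takes this to mean strictly monotone, with a nonconstant trait. Such functions are nondegenerate, so the assumptions above include theirs. Their second-moment conditions are omitted. Section 3.2 shows that nondegeneracy cannot simply be dropped.

**Theorem 1.** *Under A1–A3, $T_{\mathbf X_{-j}}$ is almost surely a strictly monotone function of $T_j$. In particular, it is sufficient for $\theta$ in the model for $\mathbf X_{-j}$.*

The main theorem follows from this.

**Theorem 2.** *Suppose that every item satisfies A1–A3. Then, for every $\theta$,*
$$
E_\theta\big[(\hat\theta_{\mathbf X}-\theta)^2\big]\le E_\theta\big[(\hat\theta_{\mathbf Y}-\theta)^2\big]. \tag{1}
$$

Although the regressions are defined only up to null sets, (1) is meaningful at every $\theta$. By A2 and A3, the distribution of $\mathbf X_{-j}$ has the same null sets at each $\theta$, in the population, and given any score $Y_j=y$ of positive population probability. The choice of versions is therefore immaterial at such scores. If a score has population probability zero, Procedure 1 leaves the second regression undefined there, and we use the version constructed in the proof.

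## 3. Discussions

### 3.1. Findings and Implications

The original proof of Theorem 1 takes four steps after Bayes' formula:

1. It exchanges differentiation and integration, which requires a domination argument.
2. It identifies the derivative of a ratio of integrals as a covariance.
3. It proves a strict covariance inequality by means of an independent copy.
4. It passes from the sign of the derivative to monotonicity.

The single identity (2) in the Appendix replaces all four. That identity integrates a bounded function against two probability densities, so no question of convergence arises. It also explains the result. Raising the sufficient statistic moves posterior mass in one direction along the trait scale, and the expected score on the held-out item detects every such move.

### 3.2. Considerations on the Assumptions

If $m_j$ or $\eta_j$ is degenerate, then $T_{\mathbf X_{-j}}=E[m_j(\theta)\mid\mathbf X_{-j}]$ is constant. A constant is sufficient only when the distribution of $\mathbf X_{-j}$ is free of $\theta$. In that trivial case one may take $T_j\equiv0$, and the proof of Theorem 2 applies unchanged. Thus nondegeneracy excludes no nontrivial case in which the first regression is sufficient.

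Inequality (1) can itself fail if constant functions are admitted as monotone. Take $\theta\sim N(0,1)$ and two conditionally independent Rasch items of difficulty zero. Let $\mathbf X_j=Y_j$, $\hat\theta_{Y_j}\equiv0$ and $\hat\theta_{\mathbf Y}=E[\theta\mid\mathbf Y]$. By symmetry, $\hat\theta_{\mathbf Y}=d\,(Y_1+Y_2-1)$ for some $d>0$. At $\mathbf Y=(1,1)$, however,
$$
\hat\theta_{\mathbf X}=d\,P(Y_2=1\mid Y_1=1)<d.
$$
The posterior mean is the unique function of $\mathbf Y$ that minimizes the population MSE. Hence $\hat\theta_{\mathbf X}$ has strictly larger population MSE, and (1) fails for some $\theta$.

### 3.3. Extensions

The proof does not depend on the exponential form. In A3 it is enough that the sufficient statistic $T_j$ satisfy
$$
f(\mathbf x\mid\theta)=k_j(T_j(\mathbf x),\theta)\,h_j(\mathbf x),
$$
where $k_j>0$ and, for all $s<t$, the ratio $k_j(t,\theta)/k_j(s,\theta)$ is nondecreasing in $\theta$ and nondegenerate. One writes $k_j(t,\theta)$ in place of $e^{t\eta(\theta)-A(\theta)}$ throughout. This covers, for example, a sufficient statistic that follows a logistic location model. Moreover, the last step uses only Jensen's inequality, so (1) holds for any loss that is convex in the estimate.

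## Appendix: Proofs of the Two Theorems

**Proof of Theorem 1.** Fix $j$ and write $m,\eta,A$ for $m_j,\eta_j,A_j$. Changing the sign of $\hat\theta_{Y_j}$, or of both $\eta$ and $T_j$, we may assume that $m$ and $\eta$ are nondecreasing.

By Bayes' formula, the posterior density of $\theta$ given $\mathbf X_{-j}$, relative to $\pi$, is almost surely $p_{T_j}$. Here $p_t(\theta)\propto e^{t\eta(\theta)-A(\theta)}$, and $t$ ranges over the values with a finite normalizing constant. By A2,
$$
T_{\mathbf X_{-j}}=E[m(\theta)\mid\mathbf X_{-j}]=G(T_j),
\qquad\text{where } G(t)=\int m\,p_t\,d\pi .
$$

Let $s<t$. The ratio $p_t/p_s\propto e^{(t-s)\eta}$ is nondecreasing and nondegenerate, and both densities integrate to one. Hence $L=\{p_t<p_s\}$ and $U=\{p_t>p_s\}$ both have positive probability, $L$ lies to the left of $U$, and all remaining points lie between them. Put $c=\sup_L m$. Then $m\le c$ on $L$ and $m\ge c$ on $U$, so
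$$
G(t)-G(s)=\int (m-c)(p_t-p_s)\,d\pi=\int |m-c|\,|p_t-p_s|\,d\pi . \tag{2}
$$
If this were zero, $m$ would equal $c$ almost everywhere on $L$ and on $U$, and by monotonicity also between them, contrary to A1.

Thus $G$ is strictly increasing. Its inverse is monotone, hence measurable, so $T_{\mathbf X_{-j}}$ and the sufficient statistic $T_j$ generate the same $\sigma$-algebra up to null sets. ∎

**Proof of Theorem 2.** Fix $j$. Since features determine scores, $\hat\theta_{\mathbf Y}=g(\mathbf X_{-j},Y_j)$ for a bounded function $g$. By the sufficiency of $T_j$, there is a function $\phi$, free of $\theta$, with $E_\theta[g(\mathbf X_{-j},y)\mid T_j]=\phi(T_j,y)$ for each score $y$. By A2,
$$
E_\theta[\hat\theta_{\mathbf Y}\mid T_j,Y_j]=\phi(T_j,Y_j)\qquad\text{for every }\theta .
$$
The right side does not involve $\theta$, so it also equals $E[\hat\theta_{\mathbf Y}\mid T_j,Y_j]$. By Theorem 1, this is $\hat\theta_{\mathbf X_{-j}}$. Jensen's inequality now gives, at every $\theta$,
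$$
(\hat\theta_{\mathbf X}-\theta)^2
=\Big(\frac1J\sum_{j=1}^J E_\theta[\hat\theta_{\mathbf Y}-\theta\mid T_j,Y_j]\Big)^2
\le\frac1J\sum_{j=1}^J E_\theta\big[(\hat\theta_{\mathbf Y}-\theta)^2\mid T_j,Y_j\big]
$$
almost surely. Taking $E_\theta$ of both sides yields (1). ∎
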